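# The Optimal Rate of Smooth and Non-convex Stochastic Decentralized Optimization for a Given Weight Matrix

Claude

*Autonomous unpublished manuscript*

**Abstract.** The optimal rate of smooth and non-convex stochastic decentralized optimization is usually quoted as $\sigma/\sqrt{nT}+1/(T\sqrt{1-\beta})$, where $1-\beta$ is the spectral gap of the weight matrix $W$. This is a worst case over all matrices with that gap, and it does not identify the limit on a given network. We show that $1/\sqrt{1-\beta}$ should be replaced by the *averaging degree* $\tau$: the least degree of a polynomial that equals $1$ at $1$ and has modulus at most $1/2$ at the other eigenvalues.

We prove two lower bounds. First, for **every** doubly stochastic $W$, no stable stationary gossip method beats $\sigma/\sqrt{nT}+\tau/T$, whatever its memory and however it is tuned to $W$. Second, for **every** prescribed set of eigenvalues in $[0,1)$ and every $n\ge 72/(1-\beta)^2$, we construct a network on which no zero-respecting algorithm beats this rate. Filtered gradient tracking attains the rate for all symmetric, and more generally normal, weight matrices. The match is up to universal constants with exact gradients and up to a logarithm with noise. Parallel results hold under the Polyak–Łojasiewicz (PL) condition.

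## 1 Introduction

**1.1 Motivation.** In decentralized optimization, $n$ nodes minimize the average of their losses by exchanging information with neighbors. The network and its weights are usually fixed before the algorithm is chosen. The relevant performance limit is therefore the limit for one particular weight matrix.

**Weight matrix and spectral gap.** A gossip step multiplies the stacked local variables by a doubly stochastic matrix $W$. Write $J=\frac1n\mathbf 1\mathbf 1^T$. Most analyses summarize $W$ by the single number $\beta=\|W-J\|$. For symmetric $W$, Chebyshev acceleration halves the disagreement between nodes in $O(1/\sqrt{1-\beta})$ steps.

**Prior understanding of the limits.** Lu and De Sa [2] proved the lower bound $\Omega\big(\sigma/\sqrt{nT}+1/(T\sqrt{1-\beta})\big)$ on the path. Yuan et al. [1] asked for the optimal rate with a general weight matrix. For each $n$ and $\beta\le\cos(\pi/n)$, they built a ring-lattice matrix on which the same bound holds, and nearly matched it with MG-DSGD.

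These theorems supply one hard matrix for each $\beta$. They give no such bound for another matrix with the same gap, a limitation already noted in the convex case by Scaman et al. [3]. Recent analyses show that the other eigenvalues affect particular algorithms [4, 5, 6]. To our knowledge, no matching limit over a class of algorithms is known. This leaves the following question.

*Which property of a weight matrix determines the best rate that gossip with that matrix can achieve?*

**Challenges.** Existing lower bounds place two halves of a hard function on distant sets of nodes, and this technique meets two obstacles. To use it for a prescribed spectrum, one must build a network with exact eigenvalues, nonnegative weights, exactly $n$ nodes and two large distant sets. For a given matrix, it can fail outright: Section 6 shows a graph of diameter $2$ on which gossip needs $\Omega(\sqrt n)$ rounds per effective gradient step. Distances cannot detect that cost.

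**1.2 Main results.** The answer is the averaging degree $\tau$ of Definition 1.

- **Every weight matrix.** For each doubly stochastic $W$, a stationary gossip method either diverges exponentially on a strongly convex quadratic problem or has error $\Omega(\sigma/\sqrt{nT}+\tau(W)/T)$ on some instance (Theorem 3). There is no condition on $n$, the gap, symmetry or eigenvectors.
- **Every set of eigenvalues.** For each compact $\Lambda\subset[0,1)$, we construct a network with nontrivial eigenvalues in $\Lambda$ and two large sets at distance $\Omega(\tau(\Lambda))$ (Theorem 1). This gives the same lower bound for all zero-respecting algorithms (Theorem 2).
- **A matching algorithm.** Gradient tracking with the filter defining $\tau$ nearly attains both bounds for normal matrices, including their dependence on $L/\mu$ under the PL condition (Theorem 4).

Thus the optimal gossip rate on a normal matrix depends only on its eigenvalues. It can be far better than the spectral gap suggests and far worse than the diameter suggests.

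**Table 1.** The factor $D$ in the rate $\sigma\sqrt{L\Delta/(nT)}+DL\Delta/T$. LB and UB denote lower and upper bounds.

| | Reference | Weight matrix | Algorithms | $D$ |
|---|---|---|---|---|
| LB | [2] | one, with $\beta=\cos(\pi/n)$ | zero-respecting | $(1-\beta)^{-1/2}$ |
| LB | [1] | one for each $\beta\le\cos(\pi/n)$ | zero-respecting | $(1-\beta)^{-1/2}$ |
| LB | **Theorem 2** | one for each eigenvalue set $\Lambda$ | zero-respecting | $\tau(\Lambda)$ † |
| LB | **Theorem 3** | **every** $W$ | stable stationary | $\tau(W)$ |
| UB | [1, 2] | symmetric | MG-DSGD, DeTAG | $\tilde O((1-\beta)^{-1/2})$ |
| UB | **Theorem 4** | normal | Algorithm 1 | $\tilde O(\tau)$ |

† For $n\ge72/(1-\beta)^2$, and up to one logarithm for $n\ge72/(1-\beta)$.

**1.3 Other related works.**

**Lower bounds.** Our hard functions follow the zero-chain method of [18, 19]. The dependence on $L/\mu$ under the PL condition is known from [20, 21, 22], and our contribution there is the network factor. Worst-case bounds for digraphs appear in [8]. With arbitrary routing, the diameter is attainable [2], and it is optimal when only the global loss is assumed smooth [7]. Stationary linear methods were studied as a class in [12] and, over networks, in [13]. Robust stability and complex analysis were used for centralized lower bounds in [14].

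**Polynomials and graphs.** Polynomial filtering [9, 10] and gradient tracking [11] are standard, and our algorithm combines them. Upper bounds on graph distances through polynomials go back to [15, 16], among others. Theorem 1 is a converse. It starts from the classical reconstruction of a mirror-symmetric Jacobi matrix from its spectrum [17].

## 2 Problem setup

We minimize $f(x)=\frac1n\sum_{i=1}^nf_i(x)$ over $x\in\mathbb R^d$, where $n\ge2$ and $d$ is arbitrary. All nodes start at $0$. Bold letters denote $n\times d$ matrices with one row per node, and $\bar x$ is the mean row of $\mathbf x$.

- **Function class.** In $\mathcal F_L$, each $f_i$ is $L$-smooth and $f(0)-f^\star\le\Delta$. The class $\mathcal F_{L,\mu}$, with $\mu\le L$, also requires $2\mu(f(x)-f^\star)\le\|\nabla f(x)\|^2$ for all $x$. We write $b^2=\frac1n\sum_i\|\nabla f_i(0)-\nabla f(0)\|^2$.
- **Oracle class.** Node $i$ receives unbiased estimates of $\nabla f_i$ with variance at most $\sigma^2$. Samples are independent across nodes and queries.
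- **Weight matrix class.** A weight matrix is nonnegative and doubly stochastic with $\|W-J\|<1$. Let $\Lambda(W)$ be its set of eigenvalues other than $1$. The class $\mathcal W_{n,\Lambda}$ consists of the symmetric $n\times n$ weight matrices with $\Lambda(W)\subseteq\Lambda$.
- **Zero-respecting algorithms.** In each of $T$ rounds, each node makes at most one query and sends arbitrary messages along the edges of $W$. It may make a coordinate nonzero only after seeing that coordinate nonzero in an oracle answer or a message. The output $\hat x$ may use any coordinate seen by any node. This class contains the one in [1].
- **Stationary gossip methods.** Such a method uses $R$ rounds per iteration and has the form
$$\mathbf x^{(k)}=-\sum_{l=1}^kp_l(W)\,\mathbf g^{(k-l)},\qquad \deg p_l\le Rl,\qquad p_l(1)\ge0.\tag{1}$$
Row $i$ of $\mathbf g^{(k)}$ averages $R$ stochastic gradients at $x_i^{(k)}$. The real polynomials $p_l$ may depend on $W$ and on all problem parameters. The output is any point in the span of the local iterates with $k\le T/R$.

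The condition $p_l(1)\ge0$ says that the network average moves against past gradients. With constant parameters and zero initial state, DSGD, EXTRA, D², gradient tracking, DeTAG, MG-DSGD and their heavy-ball variants all have the form (1). The form allows unlimited memory and any number of vectors per message.

## 3 Averaging degree and the spectral chain graph

Proofs for this section are in Appendix A.

**Definition 1 (Averaging degree).** For a nonempty compact subset $\Lambda$ of the open unit disc, let
$$\tau(\Lambda)=\min\{\deg p:\ p\in\mathbb R[\lambda],\ p(1)=1,\ |p|\le\tfrac12\text{ on }\Lambda\}.$$
We write $\tau(W)=\tau(\Lambda(W))$.

**Lemma 1.**
1. $\tau(W)\le|\Lambda(W)|\le n-1$.
2. If $W$ is symmetric, then $\tau(W)=O(1/\sqrt{1-\beta})$.
3. If $W$ is normal, then any two sets of at least $n/3$ nodes are at distance at most $2\tau(W)$.

The next theorem shows that the third bound is tight for every set of eigenvalues. We call the resulting network a *spectral chain graph*. Its nodes lie on a line, at positions computed from $\Lambda$, and only nearby nodes are joined.

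**Theorem 1.** Let $\Lambda\subset[0,1)$ be nonempty and compact, let $\beta=\max\Lambda$, and let $n\ge72/(1-\beta)$. Put
$$\theta=\frac{\ln(n(1-\beta)/36)}{\ln(n/36)}\in(0,1].$$
There exist $W\in\mathcal W_{n,\Lambda}$ and sets $E_1,E_2$, each with at least $n/3$ nodes, such that
$$\operatorname{dist}(E_1,E_2)\ge\theta\,\tau(\Lambda)-3.$$

**Remark 1.** We always have $\theta\ge1/\log_2\frac2{1-\beta}$, and $\theta\ge1/2$ once $n\ge72/(1-\beta)^2$. Some condition on $n$ is necessary, since distances are less than $n$.

**Remark 2.** The set $\Lambda$ may be finite, and the eigenvalues of $W$ lie in it exactly. Their multiplicities are not prescribed. Replacing a symmetric matrix by $(I+W)/2$ makes its spectrum nonnegative without changing $\tau$.

## 4 Lower bounds with given weight matrices

Fix $L,\Delta>0$, $\sigma\ge0$ and $T\ge1$, and let $c,C$ denote positive universal constants. We say that an algorithm *obeys the lower bounds with factor $D$* if two conditions hold. First, on some instance in $\mathcal F_L$,
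$$\mathbb E\|\nabla f(\hat x)\|^2\ge c\min\Big\{L\Delta,\ \frac{\sigma\sqrt{L\Delta}}{\sqrt{nT}}+\frac{DL\Delta}{T}\Big\}.\tag{2}$$
Second, for each $\mu\le L/C$, on some instance in $\mathcal F_{L,\mu}$,
$$\mathbb E[f(\hat x)-f^\star]\ge c\min\Big\{\Delta,\ \frac{L\sigma^2}{\mu^2nT}+\Delta\exp\Big(-\frac{C\mu T}{LD}\Big)\Big\}.\tag{3}$$
All instances used for (2) and (3) satisfy $b^2\le2L\Delta$. Proofs are in Appendices B and C.

**Theorem 2.** Under the assumptions of Theorem 1, there is a $W\in\mathcal W_{n,\Lambda}$ on which every zero-respecting algorithm obeys the lower bounds with factor $\theta\,\tau(\Lambda)$.

**Remark 3 (Comparison with existing bounds).** For $\Lambda=[0,\beta]$, we have $\tau(\Lambda)=\Theta(1/\sqrt{1-\beta})$. This is the case treated in [1], where smaller $n$ is also allowed. Theorem 2 determines the value of any further information about where the eigenvalues lie. Nonlinear updates, routing and knowledge of the graph do not improve on a polynomial filter in this minimax sense.

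We now keep $W$ fixed.

**Definition 2 (Stability).** A method (1) is *stable* on $W$ if the following holds. Whenever the $f_i$ are $L$-smooth quadratics, $f$ is strongly convex and gradients are exact,
$$\sup_k\,2^{-kR/\tau(W)}\|\mathbf x^{(k)}\|<\infty.$$

This is much weaker than convergence. It allows the iterates to double every $\tau(W)$ rounds.

**Theorem 3.** For every weight matrix $W$, every stationary gossip method that is stable on $W$ obeys the lower bounds with factor $\tau(W)$.

The proof uses no distances. If a method moves the network average quickly, we show that it also moves some other eigenvector quickly. Suitable local Hessians then couple the two directions and make the method explode. Stability therefore limits the effective step size, and a small step size is slow on a zero-chain.

Some restriction on the algorithms is necessary here, since routing attains the diameter [2]. Even requiring all nodes to use the same coefficients does not suffice.

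**Proposition 1.** For every $q\ge2$, there is a normal weight matrix with $n=2q^2$ and $\tau(W)\ge q^2$ on which gradient descent can be simulated exactly at $3q$ rounds per step. The simulation uses only exact local gradients, multiplications by $W$, and linear combinations with time-varying coefficients common to all nodes.

The simulation maintains auxiliary rows that may diverge, and it is not of the form (1).

## 5 Gradient tracking with the optimal filter

Let $W$ be normal with $\Lambda(W)\subseteq\Lambda$, and let $p$ attain $\tau=\tau(\Lambda)$. One may take $\Lambda=\Lambda(W)$. For symmetric $W$, this $p$ can be found by linear programming. Proofs are in Appendix D.

> **Algorithm 1 (Filtered gradient tracking).**
> **Require:** $M=p(W)^s$, $R\ge2s\tau$, and $\mathbf x^{(0)}=\mathbf y^{(-1)}=\mathbf g^{(-1)}=0$.
> **For** $k=0,\dots,K-1$, where $K=\lfloor T/R\rfloor$:
> 1. Form $\mathbf g^{(k)}$ from $R$ stochastic gradients per node at $\mathbf x^{(k)}$.
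> 2. Set $\mathbf y^{(k)}=M(\mathbf y^{(k-1)}+\mathbf g^{(k)}-\mathbf g^{(k-1)})$.
> 3. Set $\mathbf x^{(k+1)}=M(\mathbf x^{(k)}-\frac1{2L}\mathbf y^{(k)})$.

**Theorem 4.** Let $s=\lceil\log_2\max\{8,\sqrt n,b/\sqrt{L\Delta}\}\rceil$, omitting $\sqrt n$ if $\sigma=0$. Algorithm 1 is a stable stationary gossip method. With $R$ as in Appendix D, it satisfies on $\mathcal F_L$
$$\mathbb E\|\nabla f(\hat x)\|^2=O\Big(\frac{\sigma\sqrt{L\Delta}}{\sqrt{nT}}+\frac{s\tau L\Delta}{T}\Big),$$
where $\hat x$ is uniform among $\bar x^{(0)},\dots,\bar x^{(K-1)}$, or is $0$ if $K=0$. On $\mathcal F_{L,\mu}$, it satisfies
$$\mathbb E[f(\bar x^{(K)})-f^\star]=\tilde O\Big(\frac{L\sigma^2}{\mu^2nT}\Big)+O\Big(\Delta\exp\Big(-\frac{\mu T}{4Ls\tau}\Big)\Big).$$

Any upper bound on $b$ may be used in the definition of $s$. Combining Theorems 2, 3 and 4 gives the optimal rate.

**Corollary 1.** Consider instances with $\sigma=0$ and $b^2\le2L\Delta$, and let $T\ge\tau$. The optimal worst-case value of $\mathbb E\|\nabla f(\hat x)\|^2$ is $\Theta(\tau L\Delta/T)$ in both of the following settings:
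1. Stable stationary methods on any given normal $W$, with $\tau=\tau(W)$.
2. All zero-respecting algorithms over $\mathcal W_{n,\Lambda}$, with $\Lambda$ as in Theorem 1, $n\ge72/(1-\beta)^2$ and $\tau=\tau(\Lambda)$.

**Remark 4 (Transient iteration complexity).** With noise, the non-convex bounds match up to a factor $O(\log n)$ in the network term. The optimal number of rounds before linear speedup is therefore $\tilde\Theta(n\tau^2L\Delta/\sigma^2)$. This replaces the worst-case value $nL\Delta/((1-\beta)\sigma^2)$ of [1, 2].

## 6 Examples

Let $W=I-\mathsf L/(2d_{\max})$, where $\mathsf L$ is the graph Laplacian and $d_{\max}$ is the maximum degree.

**Table 2.** Orders of three connectivity measures.

| Topology | Diameter | $1/\sqrt{1-\beta}$ | $\tau(W)$ |
|---|---|---|---|
| Ring | $n$ | $n$ | $\Theta(n)$ |
| Square torus | $\sqrt n$ | $\sqrt n$ | $\Theta(\sqrt n)$ |
| Hypercube | $\log n$ | $\sqrt{\log n}$ | $\Theta(\sqrt{\log n})$ |
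| Two equal cliques joined by an edge | $1$ | $n$ | at most $3$ |
| Two equal bounded-degree expanders joined by an edge | $\log n$ | $\sqrt n$ | $O(\log n)$ |
| Complete binary tree | $\log n$ | $\sqrt n$ | $O(\log^2n)$ |
| Antiregular graph ($i\sim j$ iff $i+j>n$) | $1$ | $\sqrt n$ | $\Theta(\sqrt n)$ |

The first two rows follow from Lemma 1. The joined cliques have three distinct nontrivial eigenvalues. The Laplacian of a binary tree of height $h$ splits into copies of tridiagonal blocks of sizes $1,\dots,h+1$, so it has $O(h^2)$ distinct eigenvalues. For the joined expanders, all nontrivial eigenvalues except $\beta$ stay away from $1$. The polynomial $\lambda^j(\lambda-\beta)/(1-\beta)$ then works with $j=O(\log n)$.

For the two remaining rows, we use the fact that a polynomial with $p(0)=1$ and $|p(j)|\le1/2$ for $j=1,\dots,N$ has degree $\Omega(\sqrt N)$ [23]. The hypercube has Laplacian eigenvalues $0,2,\dots,2\log_2n$. The antiregular graph has Laplacian eigenvalues $\{0,\dots,n\}\setminus\{\lceil n/2\rceil\}$ [24].

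On the binary tree, the transient stage thus has order $\tilde O(n)$ instead of $n^2$. On the antiregular graph, every stable stationary method has a network term $\Omega(\sqrt n)$ times that of routing.

## 7 Conclusion

The averaging degree determines the optimal rate of stable stationary gossip on each normal weight matrix. For large enough $n$, it also determines the minimax rate of all zero-respecting algorithms for each nonnegative set of eigenvalues.

Several gaps remain. Theorem 3 does not cover time-varying coefficients or periodic local steps, and its constants are very conservative. We do not match it for non-normal matrices. Theorem 2 does not treat $n<72/(1-\beta)$, and logarithmic gaps remain in the noisy case.

## Appendix A. The spectral chain graph

### A.1 Proof of Lemma 1

For part 1, use $\prod_{\lambda'\in\Lambda(W)}(\lambda-\lambda')/(1-\lambda')$. For part 2, use the Chebyshev polynomial of $[-\beta,\beta]$, normalized at $1$.

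For part 3, let $p$ attain $\tau(W)$. Normality gives $\|p(W)^2-J\|\le1/4$. Hence
$$\mathbf 1_{E_2}^Tp(W)^2\mathbf 1_{E_1}\ge\frac{|E_1||E_2|}n-\frac{\sqrt{|E_1||E_2|}}4>0,$$
so a path of length at most $2\tau(W)$ joins the sets. ∎

### A.2 Proof of Theorem 1

Put $\delta=1-\beta$ and $\lambda_*=\min\Lambda$. The map $\lambda\mapsto(\lambda-\lambda_*)/(1-\lambda_*)$ preserves $\tau$ and sends $\Lambda$ into $[0,1-\delta]$. A matrix $W'$ for the image gives the matrix $\lambda_*I+(1-\lambda_*)W'$ for $\Lambda$, with the same distances. We may therefore assume $0\in\Lambda\subseteq[0,1-\delta]$.

**Step 1: Remove eigenvalues near zero.** Set $\eta=36/(n\delta)\le1/2$ and $\Lambda'=\Lambda\cap[\eta,1)$. If $\Lambda'$ is empty, then $\tau(\Lambda)=1$ and $W=J$ suffices.

Otherwise let $m=\tau(\Lambda')\ge1$, and write a polynomial attaining it as
$$p(\lambda)=\prod_{j=1}^m\big(1-\zeta_j(1-\lambda)\big).$$
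For $\lambda\in\Lambda'$, we have $1/(1-\lambda)\in[1,1/\delta]$. Projecting each $\zeta_j\in\mathbb C$ onto that interval therefore does not increase $|p|$ on $\Lambda'$. After projection, $|p|\le\delta^{-m}$ on $[0,1]$.

With $r=1+\lceil m\ln(1/\delta)/\ln(1/\eta)\rceil$, the polynomial $\lambda^rp(\lambda)$ has modulus at most $1/2$ on all of $\Lambda$. Thus $\tau(\Lambda)\le m+r\le2+m/\theta$, and
$$m\ge\theta\,\tau(\Lambda)-2.\tag{4}$$

**Step 2: Select $m$ eigenvalues.** The set $\Lambda'$ has at least $m$ points, by the argument for Lemma 1(1). Consider the $(m-1)$-dimensional affine space of polynomials with $\deg p<m$ and $p(1)=1$. Its closed convex subsets $\{|p(\lambda)|\le1/2\}$, for $\lambda\in\Lambda'$, have empty intersection. Any $m$ of them have compact intersection, so some finite subfamily has empty intersection. By Helly's theorem, $m$ distinct points $\lambda_1,\dots,\lambda_m$ already suffice.

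Let $\nu_1,\dots,\nu_m\ne0$ be their Lagrange weights, so that
$$p(1)=\sum_j\nu_jp(\lambda_j)\qquad\text{whenever }\deg p<m.\tag{5}$$
Then $\sum_j|\nu_j|<2$. Otherwise the polynomial with values $\operatorname{sign}(\nu_j)/\sum_i|\nu_i|$ would lie in all $m$ sets.

**Step 3: Build a chain with heavy ends.** Put $Z=1+\sum_j|\nu_j|<3$. Give mass $1/Z$ to the point $1$ and mass $|\nu_j|/Z$ to $\lambda_j$. Let $P_0,\dots,P_m$ be the orthonormal polynomials of this probability measure, with positive leading coefficients.

The matrix $S_{ab}=\langle\lambda P_a,P_b\rangle$ is symmetric and tridiagonal, with positive entries on its three diagonals. Its eigenvalues are $1,\lambda_1,\dots,\lambda_m$. Its unit Perron vector is $\psi_a=P_a(1)/\sqrt Z>0$.

Consider the function equal to $1$ at $1$ and to $-\operatorname{sign}(\nu_j)$ at $\lambda_j$. It has norm one, and by (5) it is orthogonal to all polynomials of degree less than $m$. It is therefore $\pm P_m$. Writing $\pi_a=\psi_a^2$, we obtain
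$$\pi_0=\pi_m=1/Z>1/3.$$

Let $F_{ab}=\psi_aS_{ab}\psi_b$, so that $F\mathbf 1=\pi$. For $a<m$, let $v$ equal $\psi$ on $\{0,\dots,a\}$ and zero elsewhere. Then $\|v\|^2=v^T\psi\in[1/3,2/3]$, and
$$F_{a,a+1}=v^T(I-S)v\ge\delta\|v\|^2(1-\|v\|^2)\ge2\delta/9.\tag{6}$$
In particular, every $\pi_a$ is at least $2\delta/9$.

**Step 4: Replace the chain by exactly $n$ nodes.** For $t\in[0,1]$, associate with the position $a+t$ the vector $h(a+t)=(1-t)e_a+te_{a+1}$. We will place nodes in $[0,m]$ so that their vectors $h_i$ satisfy
$$\sum_ih_i=n\pi,\qquad\sum_ih_ih_i^T=nF.\tag{7}$$

The matrix $S-\frac\eta2I$ is positive definite, and its Cholesky factor is bidiagonal with positive entries. Rescaling by $\psi$ gives
$$F=\tfrac\eta2\operatorname{diag}(\pi)+\sum_{a<m}M_a\,h(a+t_a)h(a+t_a)^T+M_me_me_m^T,$$
with $M_a>0$ and $0<t_a<1$. Consequently, $M_at_a(1-t_a)=F_{a,a+1}$ and, entrywise,
$$\sum_{a<m}M_ah(a+t_a)\le(1-\eta/2)\pi.$$

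For each $a<m$, place the following nodes.

1. Place $N_a$ nodes at $a+t_a$, where $N_a$ is the largest integer with $\phi_a:=nF_{a,a+1}-N_at_a(1-t_a)\ge1/4$. By (6), $0\le N_a\le nM_a$. Also $\phi_a<1/2$.
2. Place one node at $a+t'_a$, with $t'_a\in[0,1]$ chosen so that $n\sum_{b\le a}\pi_b-N_a(1-t_a)-(1-t'_a)$ is an integer.
3. Place two nodes at $a+t''_a$ and $a+1-t''_a$, where $2t''_a(1-t''_a)=\phi_a-t'_a(1-t'_a)$. The right side lies in $[0,1/2]$, so a solution in $[0,1]$ exists.

These nodes reproduce the off-diagonal entries of $nF$. Let $\varrho$ be $n\pi$ minus the sum of their vectors. The pair in item 3 contributes exactly $e_a+e_{a+1}$. By item 2, all partial sums of $\varrho$ are integers, so its entries are integers.

Items 2 and 3 contribute at most $4$ in total to any coordinate. Hence
$$\varrho_a\ge n\eta\pi_a/2-4\ge n\eta\delta/9-4=0.$$
Place $\varrho_a$ further nodes at each integer position $a$. This gives the first identity in (7), so there are exactly $n$ nodes. The second identity follows because its two sides have the same off-diagonal entries and row sums.

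**Step 5: Define the weights.** Let $V_{ia}=h_i(a)/\sqrt{n\pi_a}$ and $W=VV^T$. This matrix is symmetric and nonnegative. By (7), $W\mathbf 1=\mathbf 1$ and $V^TV=S$. Its eigenvalues are thus $1,\lambda_1,\dots,\lambda_m$ and zeros, so $W\in\mathcal W_{n,\Lambda}$.

Take $E_1=\{i:h_i(0)>0\}$ and $E_2=\{i:h_i(m)>0\}$. Both have at least $n/Z>n/3$ nodes. Neighboring nodes have overlapping supports, and each support has at most two consecutive indices. A path from $E_1$ to $E_2$ therefore contains at least $m$ nodes. Together with (4), this proves the theorem. ∎

## Appendix B. Lower bound for a set of eigenvalues

### B.1 One hard function for both classes

Let $\Phi(y)=\frac12(1+\sin\frac{\pi y}6)$ on $[-3,3]$, extended by $0$ on the left and $1$ on the right. Let $\Psi(y)=\Phi(6y-9)$, which is $0$ for $y\le1$ and $1$ for $y\ge2$.

Given $a_1\ge\dots\ge a_d>0$, put $y_j=x_j/a_j$, $y_0=2$ and $y_-=\max\{-y,0\}$. Define
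$$\ell=\sum_{j=1}^d\ell_j,\qquad\ell_j(x)=a_j^2\Big[1-\Psi(y_{j-1})\Phi(y_j)+\tfrac12(y_j)_-^2\Big]\ge0.$$
Then $\min\ell=0$ and $\ell(0)\le\sum_ja_j^2$. With $a_{d+1}=0$,
$$-\partial_j\ell=a_j\big[\Psi(y_{j-1})\Phi'(y_j)+(y_j)_-\big]+\frac{a_{j+1}^2}{a_j}\Psi'(y_j)\Phi(y_{j+1}),\tag{8}$$
and every term on the right is nonnegative. Let $\operatorname{prog}(x)$ be the largest index of a nonzero coordinate, with $\operatorname{prog}(0)=0$.

**Lemma 2.**
1. The sums of $\ell_j$ over odd $j$ and over even $j$ are each $6$-smooth.
2. If $x_j=0$, only $\ell_j$ can have a nonzero $j$-th partial derivative, and only when $y_{j-1}>1$.
3. If $\operatorname{prog}(x)<i\le d$, then $\|\nabla\ell(x)\|\ge a_i/8$ and $\ell(x)\ge\frac12\sum_{j\ge i}a_j^2$.
4. If $\sum_{j\ge i}a_j^2\le Na_i^2$ for all $i$, then $\ell\le72N\|\nabla\ell\|^2$.

*Proof.* Each $\ell_j$ is $C^{1,1}$. Almost everywhere, its diagonal Hessian entries are bounded by $\pi^2/2$ and $1+\pi^2/72$, and its off-diagonal entry by $\pi^2/24$. Terms of equal parity use disjoint coordinates. This proves part 1. Part 2 follows from (8).

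Let $j^*$ be the first index with $y_j<2$. For $y<2$, we have $\Phi'(y)+y_-\ge\pi/24>1/8$. Hence $|\partial_{j^*}\ell|\ge a_{j^*}/8$. Together with $\Phi(0)=1/2$, this proves part 3.

For $j<j^*$, the identity $\Phi'^2=(\pi/6)^2\Phi(1-\Phi)$ gives $\ell_j\le8(\partial_j\ell)^2$. This covers every $j$ if $j^*$ does not exist. For $j\ge j^*$, we have $\ell_j\le a_j^2+\frac12(\partial_j\ell)^2$. Summing gives $\ell\le8\|\nabla\ell\|^2+Na_{j^*}^2\le72N\|\nabla\ell\|^2$. ∎

**Lemma 3.** Let $10^{-11}L\le\eta\le L/12$, and fix a zero-respecting algorithm. Suppose that for every choice of $d$ and $(a_j)$, there are nonnegative $L$-smooth $f_i$ with average $\eta\ell$ on which exact gradients lead to $\operatorname{prog}(\hat x)\le T/D+1$. Then the algorithm obeys the lower bounds with factor $D$.

*Proof.* Put $j_0=\lfloor T/D\rfloor+1$. In the PL case, put $N=\eta/(144\mu)$, which is at least $2$ when $C$ is large. The hypothesis of Lemma 2(4) then makes $\eta\ell$ satisfy the $\mu$-PL condition.

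*Network terms.* For (2), take $d=j_0+1$ and $a_j^2=\Delta/(\eta d)$. Then
$$\|\nabla f(\hat x)\|^2\ge\frac{\eta\Delta}{64d}\ge\frac{\eta\Delta}{192}\min\{1,D/T\}.$$
For (3), take $d=j_0+\lceil N\rceil$ and $a_j^2=\frac\Delta{\eta N}(1-1/N)^{j-1}$. Then
$$f(\hat x)-f^\star\ge\frac\Delta4(1-1/N)^{j_0}\ge\frac\Delta8e^{-2T/(DN)}.$$

*Noise terms.* Let $\sigma>0$, $f_i=\eta\ell$ and $a_j=a$. As in [19], the oracle multiplies coordinate $\operatorname{prog}(x)+1$ of the gradient by $\xi/p$. Here $\xi$ is Bernoulli with parameter $p=\min\{1,\eta^2a^2/\sigma^2\}$. That coordinate has modulus at most $\eta a$, so the variance is at most $\sigma^2$.

A new coordinate appears only when $\xi=1$. If $nTp\le d/4$, Markov's inequality gives $\operatorname{prog}(\hat x)<d/2$ with probability at least $1/2$. Both choices below satisfy this condition.

For (2), take $d=\lceil2\sqrt{nT\eta\Delta}/\sigma\rceil$ and $a^2=\Delta/(\eta d)$. This gives $\mathbb E\|\nabla f(\hat x)\|^2\ge\eta\Delta/(128d)$.

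For (3), take $d=\lfloor N\rfloor$ and $a^2=\min\{\Delta/(\eta d),\,d\sigma^2/(4nT\eta^2)\}$. This gives
$$\mathbb E[f(\hat x)-f^\star]\ge\frac{\eta da^2}8=\min\Big\{\frac\Delta8,\frac{d^2\sigma^2}{32nT\eta}\Big\}.$$

Taking the harder of the network and noise instances proves (2) and (3). In every case $f_i\ge0$, so $b^2\le\frac1n\sum_i\|\nabla f_i(0)\|^2\le2Lf(0)\le2L\Delta$. ∎

### B.2 Proof of Theorem 2

Take $W,E_1,E_2$ from Theorem 1, and let $\eta=L/18$. If $\theta\tau(\Lambda)\le6$, use $f_i=\eta\ell$. At most one coordinate is discovered per round, so Lemma 3 applies with $D=1$.

Otherwise $D=\operatorname{dist}(E_1,E_2)\ge\theta\tau(\Lambda)/2$. Set
$$f_i=\frac{\eta n}{|E_1|}\sum_{j\text{ odd}}\ell_j\quad(i\in E_1),\qquad f_i=\frac{\eta n}{|E_2|}\sum_{j\text{ even}}\ell_j\quad(i\in E_2),$$
and $f_i=0$ elsewhere. These functions are $L$-smooth and average to $\eta\ell$.

By Lemma 2(2), coordinate $j$ can originate only in the set that owns $\ell_j$. It must reach the other set before coordinate $j+1$ can appear, which takes at least $D$ rounds. Thus $\operatorname{prog}(\hat x)\le T/D+1$, and Lemma 3 applies. ∎

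## Appendix C. Lower bound for every weight matrix

### C.1 Coupling two fast directions

Call a family of real symmetric matrices $H=(H_1,\dots,H_n)$ *admissible* if $\|H_i\|\le1$ and $\bar H:=\frac1n\sum_iH_i\succ0$. We identify $\mathbb R\times\mathbb C$ with $\mathbb R^3$.

**Lemma 4.** Let $u\in\mathbb C^n$ be nonconstant. Let $\alpha\in\mathbb R$ and $\alpha'\in\mathbb C$ have modulus at least $10^8$. There exist $t\ge0$, $v\in\mathbb C$ and an admissible $H$ such that $H_ix_i=g_i$ for all $i$, where
$$x_i=(t,\ u_i-v),\qquad g_i=-\big(t/\alpha,\ u_i/\alpha'-v/\alpha\big).$$

*Proof.* For $x\ne0$ and any $g$, a scaled reflection gives a symmetric $E$ with $Ex=g$ and $\|E\|=\|g\|/\|x\|$. We use this fact in each case below.

Put $\varepsilon=10^{-8}$ and $\kappa=1/\alpha'-1/\alpha$, so $|\kappa|\le2\varepsilon$. Then
$$g_i=g_i'+(0,-\kappa v),\qquad\|g_i'\|\le\varepsilon\|x_i\|.$$
Take a smallest closed disc containing at least $0.9n$ of the $u_i$. Let $v_0$ be its center, $r$ its radius, and $B$ the set of nodes whose values lie in it.

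*Case 1: $r=0$ and $\kappa v_0=0$.* Take $t=0$ and $v=v_0$. On $B$, we have $x_i=g_i=0$ and choose $H_i=I$. Elsewhere we can choose $\|H_i\|\le\varepsilon$. This family is admissible.

*Case 2: $r>0$ and $|\kappa v_0|\le10^{-4}r$.* Take $t=r$ and $v=v_0$, and set
$$H_i=\frac12\Big(I-\frac{x_ix_i^T}{\|x_i\|^2}\Big)+E_i,\qquad E_ix_i=g_i,\qquad\|E_i\|\le2\cdot10^{-4}.$$
Fix a unit vector $w$. Suppose at least $0.9n$ of the lines $\mathbb Rx_i$ make an angle at most $0.1$ with $\mathbb Rw$. One such index $j$ lies in $B$, so $x_j$ is within angle $\pi/4$ of the first axis. All these $x_i$ are then within angle $0.2$ of $x_j$, and within $\pi/3$ of that axis.

On this spherical cap, central projection onto the plane with first coordinate $1$ is $4$-Lipschitz. Hence $|u_i-u_j|\le0.8r$ for all these $i$, contradicting the choice of $r$. More than $0.1n$ of the angles therefore exceed $0.1$, and
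$$w^T\bar Hw\ge0.05\sin^2(0.1)-2\cdot10^{-4}>0.$$

*Case 3: $|\kappa v_0|>10^{-4}r$.* Let $A=10^6$ and $v=v_0/(1-A\kappa)$. Put $e=v_0-v=-A\kappa v$ and $t=|e|$. Since $|A\kappa|\le0.02$, we have $t>98r$. With $x_*=(t,e)$,
$$x_i=x_*+(0,u_i-v_0),\qquad g_i=g_i'+(0,e/A),\qquad\|x_i\|\ge t.$$
Choose orthonormal coordinates in which $x_*=(t,t,0)$ and $(0,e)=(0,t,0)$. The matrix
$$H_*=\frac1A\begin{pmatrix}1&-1&0\\-1&2&0\\0&0&1\end{pmatrix}$$
sends $x_*$ to $(0,e/A)$, and its eigenvalues lie in $[1/(3A),3/A]$.

On $B$, we can solve $H_ix_i=g_i$ with $\|H_i-H_*\|\le\varepsilon+3r/(At)\le0.05/A$. Outside $B$, we can solve it with $\|H_i\|\le\varepsilon+1/A=1.01/A$. Thus
$$A\bar H\succeq\big[0.9(\tfrac13-0.05)-0.101\big]I\succ0.\qquad∎$$

### C.2 Stability limits the step size

**Lemma 5.** If a method (1) is stable on $W$ and $m=\lfloor\tau(W)/(2R)\rfloor$, then
$$L\sum_{l=1}^mp_l(1)\le2\cdot10^{10}.$$

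*Proof.* Assume $m\ge1$. Put $\rho=2^{-R/\tau(W)}$, and define the formal series $G(z,\lambda)=L\sum_{l\ge1}p_l(\lambda)z^l$.

**Step 1: The closed loop is analytic.** Let $H$ be admissible, acting row by row, and take $f_i(x)=L(\frac12x^TH_ix+c_i^Tx)$. By (1),
$$\sum_k\mathbf x^{(k)}z^k=-\frac{\mathcal T_H(z)\,\mathbf c}{1-z},$$
where $\mathcal T_H$ is the formal series determined by
$$\mathcal T_H(z)\big(I+HG(z,W)\big)=G(z,W).\tag{9}$$
Since $\mathbf c$ is arbitrary, stability implies that $\mathcal T_H$ converges on $|z|<\rho$.

**Step 2: Each eigenvalue gives a function with positive real part.** Let $\lambda$ be any eigenvalue of $W$, including $1$. Take $d=1$ and $H_i=h\in(0,1]$, and apply (9) to an eigenvector. It follows that $G/(1+hG)$ is analytic on $|z|<\rho$, where $G=G(\cdot,\lambda)$.

Thus $G$ extends meromorphically to this disc and never equals $-1/h$. It omits the whole ray $(-\infty,-1]$. It has no pole, because near a pole it would take every sufficiently large value.

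The principal square root $Q(z,\lambda)=\sqrt{1+G(z,\lambda)}$ is therefore analytic, has positive real part, and equals $1$ at $z=0$. By the Herglotz representation theorem, there is a probability measure $\nu_\lambda$ on the unit circle such that
$$Q(\rho z,\lambda)=\int\frac{1+\zeta z}{1-\zeta z}\,d\nu_\lambda(\zeta),\qquad|z|<1.\tag{10}$$
By the binomial series, $Q(z,\lambda)=\sum_lq_l(\lambda)z^l$ with real polynomials $q_l$ of degree at most $Rl$.

**Step 3: Approximate by a polynomial in $\lambda$.** Set $z_1=\rho e^{-2/m}$ and
$$P(\lambda)=\frac1m\sum_{j=m}^{2m-1}\sum_{l<j}q_l(\lambda)z_1^l.$$
Then $\deg P\le(2m-2)R<\tau(W)$.

Apply the same average of partial sums to $(1+w)/(1-w)$, with $|w|=e^{-2/m}$. The error has modulus
$$\Big|\frac{2w^m(1-w^m)}{m(1-w)^2}\Big|\le\frac{2e^{-2}(1+e^{-2})}{m(1-e^{-4/m})}\operatorname{Re}\frac{1+w}{1-w}\le\frac13\operatorname{Re}\frac{1+w}{1-w}.$$
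Integrating in (10) gives $|P(\lambda)-Q(z_1,\lambda)|\le\frac13|Q(z_1,\lambda)|$ at every eigenvalue. In particular, $P(1)\ne0$.

By Definition 1, some $\lambda\in\Lambda(W)$ satisfies $|P(\lambda)|>|P(1)|/2$. With $\alpha=G(z_1,1)\ge0$ and $\alpha'=G(z_1,\lambda)$, this yields
$$|1+\alpha'|>(1+\alpha)/16.$$

**Step 4: Exclude a large gain.** Suppose $\alpha>17\cdot10^8$. Then $|\alpha'|>10^8$. Apply Lemma 4 to an eigenvector $u$ for $\lambda$, which is nonconstant because $\lambda\ne1$. We obtain an admissible $H$ and matrices $\mathbf x\ne0$ and $\mathbf g=H\mathbf x$.

The columns of $\mathbf g$ lie in the span of $\mathbf 1,u,\bar u$, so $G(z,W)\mathbf g$ converges on the disc. By construction, $G(z_1,W)\mathbf g=-\mathbf x$. Applying (9) to $\mathbf g$ at $z_1$ gives
$$0=\mathcal T_H(z_1)(\mathbf g-H\mathbf x)=-\mathbf x,$$
a contradiction.

Hence $\alpha\le17\cdot10^8$. Finally, $p_l(1)\ge0$ and $z_1^m\ge2^{-1/2}e^{-2}>1/11$. Therefore $L\sum_{l\le m}p_l(1)\le11\alpha\le2\cdot10^{10}$. ∎

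### C.3 Proof of Theorem 3

Give every node the function $\eta\ell$, with $\eta=L/(4\cdot10^{10})$, and use exact gradients. All nodes then share the iterate
$$x^{(k)}=-\eta\sum_{l=1}^kp_l(1)\nabla\ell(x^{(k-l)}).$$
Set $k_0=0$, and let $k_j$ be the first iteration at which $|y_j|>1$, or $\infty$ if there is none.

By Lemma 2(2) and induction, $\partial_j\ell(x^{(k)})=0$ for $k<k_{j-1}$, and coordinate $j$ is zero for $k\le k_{j-1}$. While $|y_j|\le1$, equation (8) gives $|\partial_j\ell|\le2a_j$. Lemma 5 and another induction show that, during the next $m$ iterations, coordinate $j$ has modulus at most
$$2a_j\eta\sum_{l\le m}p_l(1)\le a_j.$$
Thus $k_j\ge k_{j-1}+m+1$, including when $m=0$.

Since $(m+1)R>\tau(W)/2$, we obtain $\operatorname{prog}(\hat x)\le2T/\tau(W)+1$. Lemma 3 completes the proof. ∎

### C.4 Proof of Proposition 1

Split the nodes into cyclically ordered groups $1,\dots,q$, each consisting of $q$ pairs. Let $U$ replace each value in group $g$ by the mean over group $g-1$. For a pair $e=\{i,j\}$, let $P_e$ be the orthogonal projection onto the difference of its two coordinate vectors.

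Choose distinct $\omega_e\in(0,1/2)$ and $0<\delta<\min_e\omega_e$, and set
$$W=(1-\delta)I+\delta U-\sum_e\omega_eP_e.$$
Since $UP_e=P_eU=0$, this is a normal weight matrix. Its eigenvalues are $1-\delta+\delta\zeta$ for $\zeta^q=1$, together with $1-\delta$ and the $q^2$ values $1-\delta-\omega_e$.

A polynomial of degree less than $q^2$ that is bounded by $1/2$ at these last values has coefficients bounded uniformly as $\delta\to0$. It cannot fall from $1$ to $1/2$ between $1$ and $1-\delta$. Hence $\tau(W)\ge q^2$ for small $\delta$.

Maintain matrices $\mathbf x_1,\dots,\mathbf x_q$ such that the rows of $\mathbf x_g$ in group $g$ equal the current point $x$. Let $\mathbf g_g$ contain the local gradients at $\mathbf x_g$. The matrix $B=I-(I-W)/\delta$ shifts group means by one. Therefore the mean over group $q$ of
$$\mathbf y=\frac1q\sum_{g=1}^qB^{q-g}\mathbf g_g$$
is $\nabla f(x)$. The queries and Horner's rule take $q$ rounds.

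Let $\chi_g$ be the real polynomial of degree at most $2q$ that equals $\zeta^g$ at each $1-\delta+\delta\zeta$, and vanishes at $1-\delta$ and at the $q$ pair eigenvalues of group $g$. The rows of $\chi_g(W)$ in group $g$ equal those of $U^g$. The update $\mathbf x_g\leftarrow\mathbf x_g-\chi_g(W)\mathbf y/L$ thus restores the invariant at $x-\nabla f(x)/L$. All $q$ updates use only $\mathbf y,W\mathbf y,\dots,W^{2q}\mathbf y$, which take $2q$ further rounds. ∎

## Appendix D. Convergence of Algorithm 1

Algorithm 1 is linear and time-invariant. A gradient passes through at most $l+1$ multiplications by $M$ in $l$ iterations. It therefore has the form (1), with $\deg p_l\le(l+1)s\tau\le Rl$ and $p_l(1)=1/(2L)$.

Rescale the losses so that $L=1$. The matrix $M$ has unit row and column sums, and normality gives $\|M-J\|\le q:=2^{-s}\le1/8$. In particular, $\bar y^{(k)}=\bar g^{(k)}$. Define
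$$X_k=\tfrac1n\mathbb E\|(I-J)\mathbf x^{(k)}\|_F^2,\qquad Y_k=\tfrac1n\mathbb E\|(I-J)\mathbf y^{(k)}\|_F^2,\qquad G_k=\mathbb E\|\bar g^{(k)}\|^2.$$

**Consensus.** The updates and smoothness give
$$X_{k+1}\le2q^2(X_k+Y_k/4),$$
$$Y_{k+1}\le4q^2\big(Y_k+G_k/4+2X_{k+1}+2X_k+2\sigma^2/R\big).$$
For the second inequality, split the input of $M-J$ into the old tracking deviation, the exact gradient difference and the two noise terms. With $Z_k=X_k+Y_k$, it follows that
$$Z_{k+1}\le Z_k/4+G_k/8+8q^2\sigma^2/R.$$

**Descent.** We have $\bar x^{(k+1)}=\bar x^{(k)}-\bar g^{(k)}/2$ and $\mathbb E\|\bar g^{(k)}-\nabla f(\bar x^{(k)})\|^2\le X_k+\sigma^2/(nR)$. Smoothness then gives
$$\mathbb Ef(\bar x^{(k+1)})\le\mathbb Ef(\bar x^{(k)})-\tfrac14\mathbb E\|\nabla f(\bar x^{(k)})\|^2-\tfrac18G_k+\tfrac14X_k+\frac{\sigma^2}{4nR}.$$
Let $V_k=\mathbb Ef(\bar x^{(k)})-f^\star+Z_k$. The choice of $s$ ensures $q^2\sigma^2\le\sigma^2/n$ and $q^2b^2\le\Delta$. Hence $V_0\le2\Delta+\sigma^2/(nR)$ and
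$$V_{k+1}\le V_k-\tfrac14\mathbb E\|\nabla f(\bar x^{(k)})\|^2-\tfrac12Z_k+\frac{9\sigma^2}{nR}.\tag{11}$$
With exact gradients, $V_k$ is nonincreasing for any value of $b$. The iterates are therefore bounded when $f$ is strongly convex, which proves stability.

**Non-convex case.** For $K\ge1$, sum (11) and restore $L$ to get
$$\mathbb E\|\nabla f(\hat x)\|^2\le\frac{8L\Delta}K+\frac{40\sigma^2}{nR}.$$
Choose $R=\max\{2s\tau,\lceil\sigma\sqrt{T/(nL\Delta)}\rceil\}$ and use $K\ge T/(2R)$. If $K=0$, then $R>T$, and the claim follows from $\|\nabla f(0)\|^2\le2L\Delta$.

**PL case.** Here (11) contracts $V_k$ by the factor $1-\mu/(2L)$, up to the noise term. Since $K\ge T/R-1$,
$$\mathbb E[f(\bar x^{(K)})-f^\star]\le4\Delta\exp\Big(-\frac{\mu T}{2LR}\Big)+\frac{19\sigma^2}{\mu nR}.$$
If $\sigma=0$, take $R=2s\tau$. Otherwise take
$$R=\max\Big\{2s\tau,\Big\lceil\frac{\mu T}{4L\mathcal L}\Big\rceil\Big\},\qquad\mathcal L=\ln\Big(e+\frac{\mu^2nT\Delta}{L\sigma^2}\Big).$$
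The exponential is at most $e^{-\mu T/(4Ls\tau)}+e^{-\mathcal L}$, and $\Delta e^{-\mathcal L}\le L\sigma^2/(\mu^2nT)$. The noise term is $O(\mathcal LL\sigma^2/(\mu^2nT))$. This proves Theorem 4. ∎
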